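# Exact Nash equilibria of near-potential distributed games: a sharp threshold for regular Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-potential method gives approximate Nash equilibria for distributed games with jumps and nonconvex interactions. We identify the property of the noise that makes exact equilibria available. We treat open-loop games with any number of players in any dimension, additive Lévy noise, strongly convex control costs, and $C^2$ state costs that are nearly monotone at large distances. The small jumps satisfy a regularity condition met by Brownian, compound Poisson and tempered stable models and their combinations.

If the noise has unbounded variation in every direction, each game whose asymmetry is below a positive threshold has exactly one Nash equilibrium, and simultaneous gradient play converges to it geometrically from any starting point. The horizon and the size of the nonconvexity are arbitrary; the threshold depends on them, on the noise and on the number of players. If one direction has bounded variation, some potential game has two equilibria. If, moreover, the players' noises are independent, there are games of arbitrarily small asymmetry with no pure equilibrium. For compound Poisson noise, the error α in the α-Nash guarantee cannot be reduced by any constant factor.

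## 1. Introduction

### Motivating example and earlier work

In the crowd motion game of Guo, Li and Zhang [7], player $i\in[N]=\{1,\dots,N\}$ controls the drift of her position $X_i$, which is also driven by Brownian motion and jumps. She minimizes

$$
J_i(u)=\mathbb E\Big[\int_0^T\Big(\ell_i(u_{i,t})+\frac1{N-1}\sum_{j\ne i}q_{ij}K(X_{i,t}-X_{j,t})\Big)dt+g_i(X_{i,T})\Big].\tag{1.1}
$$

Aversion kernels such as $K(z)=e^{-|z|^2}$ are nonconvex, so the usual sufficient maximum principle does not apply. It is shown in [7] that one finite-dimensional control problem yields an α-Nash equilibrium, with α controlled by the differences $q_{ij}-q_{ji}$. This leaves open whether the error α belongs to the method or to the game. Does a game with small asymmetry have an exact equilibrium? Is it unique, and can the players find it?

Later work answers related questions under extra structure. For linear-quadratic games with a convex α-potential and distributed policies, policy gradient converges up to an error proportional to the asymmetry [15]. For decentralized policies, rescaling the objectives gives exact equilibria when the weights satisfy Kolmogorov's cycle condition [8]. With nondegenerate Brownian noise, the forward–backward system of first-order conditions is uniquely solvable [5, 14], although its solution need not be an equilibrium.

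For jump noise, the first-order conditions form a nonlocal system of Burgers type. The closest result is due to Dabkowski, Kiselev, Silvestre and Vicol [4], following [1, 11]. For the one-dimensional Burgers equation with a regular even kernel $m(|z|)/|z|$, they prove that all smooth periodic solutions are global exactly when $\int_0^1m=\infty$. In probabilistic terms this is unbounded variation. In several dimensions, regularity is known for kernels comparable to the isotropic kernel of order one [3, 17], and for anisotropic noise of order greater than one [9]. These results do not reach the threshold for games. Independent players never jump together, so the joint Lévy measure is singular, and with asymmetric costs the system is no longer the gradient of a scalar equation.

### Approach and results

Under the conditions (H.1) on the noise and (H.2) on the costs, we show that the dividing line is unbounded variation in every direction (Theorem 2.1).

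- With unbounded variation and small asymmetry, the adjoint system has a global Lipschitz bound (Theorem 3.4). This covers singular jump measures of order one and slightly below, mixed with degenerate Brownian noise.
- In that case the game has exactly one equilibrium, and all approximate equilibria lie near it (Theorem 4.1). Gradient play converges to it geometrically, with no residual error (Theorem 5.1).
- With bounded variation, uniqueness fails among potential games. For independent noises, existence also fails at arbitrarily small asymmetry (Theorem 6.3). The existence result is false if (H.1) is simply dropped (Proposition 6.4).
- With compound Poisson noise, there are games of the form (1.1) with arbitrarily small α and no $0.99\,\alpha$-Nash equilibrium (Theorem 7.2).

The Lipschitz bound uses the modulus-of-continuity method of Kiselev, Nazarov and Volberg [12], with a modulus modelled on [4] and an integration by parts in the spirit of [3]. The step that handles singular noise is the following. If a vector field is nearly a gradient, then its increment, averaged along a long segment of jumps, is nearly orthogonal to that segment. Jumps along a single line therefore damp every increment that is not orthogonal to the line.

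Our coefficients are time-homogeneous and our costs separate control from state, which is less general than [7]. The asymmetry threshold may be very small, and we do not claim that it is uniform in $N$.

### Notation

We write $|\cdot|$ for the Euclidean and spectral norms, and $D\psi$ for the Jacobian of $\psi$. The space $\mathcal H^2$ of square-integrable progressive processes has inner product $\langle u,u'\rangle=\mathbb E\int_0^Tu_t\cdot u'_t\,dt$ and norm $\|\cdot\|$.

## 2. Distributed Games and the Noise Threshold

### 2.1. Mathematical setup

Fix $T>0$, $N\ge2$ and $d\ge1$, and put $n=Nd$. Let $L=(L_1,\dots,L_N)$ be a centered square-integrable Lévy process in $\mathbb R^n$, with Gaussian covariance $\Sigma$ and Lévy measure $\nu$. The blocks $L_i$ may be dependent. The filtration is the augmented one generated by $L$ and an independent square-integrable initial state $\xi$.

Player $i$ chooses a control in $\mathcal A_i$, the set of processes in $\mathcal H^2$ with values in $A_i\subset\mathbb R^k$. Put $A=\prod_iA_i$ and $\mathcal A=\prod_i\mathcal A_i$. States and costs are

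$$
X^u_{i,t}=\xi_i+\int_0^tb_iu_{i,s}\,ds+L_{i,t},\qquad
J_i(u)=\mathbb E\Big[\int_0^T\big(\ell_i(u_{i,t})+f_i(X^u_t)\big)dt+g_i(X^u_T)\Big].
$$

A profile $u\in\mathcal A$ is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) if $J_i(u)\le J_i(u_i',u_{-i})+\varepsilon$ for all $i$ and $u_i'\in\mathcal A_i$. An NE is a $0$-NE. Thus all equilibria in this paper are pure and open-loop.

Given a finite compactly supported measure $\rho$ on $\mathbb R^n\setminus\{0\}$ and a nonincreasing function $\kappa:(0,1]\to[0,\infty)$, define
$$(\rho\otimes\kappa)(E)=\iint_0^1\mathbf 1_E(r\theta)\,\kappa(r)\,dr\,\rho(d\theta).$$

**H.1.** We have $\nu=\nu_0+\dots+\nu_J$ with $\int|z|\,\nu_0(dz)<\infty$. For $j\ge1$ and some $C\ge1$,
$$C^{-1}\rho_j\otimes\kappa_j\le\nu_j\le C\rho_j\otimes\kappa_j,\qquad \kappa_1\le\dots\le\kappa_J.$$

The Gaussian part and the bounded-variation part are unrestricted. Scalar, isotropic and one-sided sources are allowed, with profiles such as $\kappa(r)=r^{-1-p}$ for $0<p<2$, or $\kappa(r)=r^{-2}/\log(e/r)$.

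Define the vector fields $F=(\partial_{x_i}f_i)_{i\in[N]}$ and $G=(\partial_{x_i}g_i)_{i\in[N]}$ on $\mathbb R^n$.

**H.2.** There is $\Lambda\ge1$ such that:

1. Each $A_i$ is closed, convex and contains $0$, and $|b_i|\le\Lambda$. Each $\ell_i$ is $C^2$ with $\Lambda^{-1}I\le\nabla^2\ell_i\le\Lambda I$.
2. The functions $f_i,g_i$ are $C^2$ with bounded second derivatives, and $F,G$ are $\Lambda$-Lipschitz.
3. With $\vartheta=(4\Lambda^3T(1+T))^{-1}$, both $\psi=F$ and $\psi=G$ satisfy
$$(\psi(x)-\psi(y))\cdot(x-y)\ge-\Lambda|x-y|-\vartheta|x-y|^2 .$$

For suitable $\Lambda$, condition 3 holds for any sum of a monotone field and a bounded field. It does not limit the size of the nonconvexity.

The *asymmetry* of the game is
$$\mathsf a=\max\big(\|DF-DF^\top\|_\infty,\ \|DG-DG^\top\|_\infty\big).$$
The blocks of these matrices are $\partial^2_{x_ix_j}(f_i-f_j)$ and $\partial^2_{x_ix_j}(g_i-g_j)$, the quantities that bound α in [7, Theorem 3.1]. If $\mathsf a=0$, the game is a potential game.

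### 2.2. The threshold

Consider the condition

**(UV)** For every $e\ne0$, the process $e\cdot L$ has paths of unbounded variation.

By [16, Theorem 21.9], this means that for each $e\ne0$, either $\Sigma e\ne0$ or $\int|e\cdot z|\,\nu(dz)=\infty$.

**Theorem 2.1.** *Fix $N,d,T$ and a noise $L$ satisfying (H.1). Consider the following statements about games driven by $L$.*

- *(i) Condition (UV) holds.*
- *(ii) Every game satisfying (H.2) with $\mathsf a=0$ has exactly one NE.*
- *(iii) For each $\Lambda$ there is $\varepsilon_0>0$ such that every game satisfying (H.2) with this $\Lambda$ and with $\mathsf a\le\varepsilon_0$ has an NE.*

*Then (i) and (ii) are equivalent, and they imply (iii). If $L_1,\dots,L_N$ are independent, all three are equivalent.*

This follows from Theorems 4.1 and 6.3.

In Sections 3–5 we assume (H.1), (H.2) and (UV). A constant is *structural* if it depends only on $N,d,T,\Lambda$ and the law of $L$.

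## 3. A Lipschitz Estimate for the Adjoint System

Put $b=\operatorname{diag}(b_i)$, $\ell(a)=\sum_i\ell_i(a_i)$ and
$$H(p)=\min_{a\in A}\{\ell(a)+p\cdot ba\}.$$
By strong convexity, the minimizer $\hat a(p)$ is $\Lambda^2$-Lipschitz, and
$$\ell(a)+p\cdot ba-H(p)\ge\frac{|a-\hat a(p)|^2}{2\Lambda},\qquad a\in A.\tag{3.1}$$
The function $H$ is concave. Its gradient $\beta=b\hat a$ is $\Gamma$-Lipschitz, where $\Gamma=\Lambda^3$.

### 3.1. Regularized equations

For $m\ge1$, let $F^m,G^m$ be mollifications of $F,G$ at scale $1/m$. They satisfy the bounds in (H.2), and their asymmetry is at most $\mathsf a$. Define $H^m$ by restricting the minimum to $|a|\le m$ and then mollifying. It is concave, and $\beta^m=\nabla H^m$ is $\Gamma$-Lipschitz and bounded with all its derivatives. All these functions converge locally uniformly as $m\to\infty$.

Let $\widetilde W$ be an independent Brownian motion in $\mathbb R^n$, and let $\mathcal L^m$ be the generator of $L^m=L+\widetilde W/m$. We study
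$$\partial_tv+\mathcal L^mv+Dv\,\beta^m(v)+F^m=0,\qquad v(T,\cdot)=G^m.\tag{3.2}$$
For the rest of this section we omit the index $m$. Write $\Omega=Dv-Dv^\top$.

**Lemma 3.1.** *Equation (3.2) has a classical solution whose space derivatives of all orders $\ge1$ are bounded. For a structural $C_0\ge\Lambda$,*
$$|v(t,x)-v(t,x')|\le C_0(1+|x-x'|).\tag{3.3}$$
*If $|Dv|\le B'$ on $[t_1,T]\times\mathbb R^n$, then on the same set*
$$|\Omega|\le(1+T)e^{2\Gamma B'T}\mathsf a.\tag{3.4}$$

*Proof.* The semigroup of $L^m$ satisfies $\|DP_s\psi\|_\infty\le C_ms^{-1/2}\|\psi\|_\infty$. Let $v^0$ solve (3.2) without the nonlinear term. On a short interval, Duhamel's formula for $v-v^0$ is a contraction in the bounded $C^1$ functions. Since $\beta$ and its derivatives are bounded, the estimate for each derivative of $v$ is linear in that derivative once the lower ones are bounded. The singular Gronwall lemma and induction give a global solution, with bounds depending on $m$.

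Along a solution of $dX=\beta(v(s,X))\,ds+dL^m$, the process $P=v(s,X)$ has drift $-F(X)$. Start two such paths from $x$ and $x'$ at time $t$, and denote differences by $\Delta$. Put
$$U^2=\mathbb E\int_t^T|\Delta\beta|^2ds,\qquad \varrho=|x-x'|+\sqrt T\,U.$$
Then $\mathbb E|\Delta X_s|^2\le\varrho^2$ and $|\Delta P_t|\le\Lambda(1+T)\varrho$. Because $H$ is concave with $\Gamma$-Lipschitz gradient, $-\Delta\beta\cdot\Delta P\ge|\Delta\beta|^2/\Gamma$ (see [2]). The product rule for $\Delta X\cdot\Delta P$ and (H.2) give
$$\Gamma^{-1}U^2\le(1+T)\big(\Lambda|x-x'|\varrho+\Lambda\varrho+\vartheta\varrho^2\big).$$
By the choice of $\vartheta$, the last term is at most $U^2/(2\Gamma)+C|x-x'|^2$. Hence $U\le C(1+|x-x'|)$, which proves (3.3).

Finally, put $M=Dv$ and $Q=\nabla^2H(v)$. Differentiating (3.2) and subtracting the transpose gives
$$(\partial_t+\mathcal L+\beta(v)\cdot\nabla)\Omega+\Omega QM+M^\top Q\Omega+DF-DF^\top=0.$$
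Itô's formula along $X$ and Gronwall's lemma give (3.4). ∎

### 3.2. Jump directions and Gaussian directions

Let $\Pi$ be the orthogonal projection onto the range of $\Sigma$.

**Lemma 3.2.** *There are $c_*\in(0,1)$, $\rho$ and $\kappa$ such that $\nu\ge2\rho\otimes\kappa$ and $\int_0^1r\kappa(r)\,dr=\infty$, and such that every unit vector $e$ with $|\Pi e|\le c_*$ satisfies*
$$\rho(\Theta_e)\ge c_*,\qquad\text{where }\ \Theta_e=\{\theta:|e\cdot\theta|>c_*\max(1,|\theta|)\}.$$

*Proof.* Absorb into $\nu_0$ every $\nu_j$ with $\int_0^1r\kappa_j\,dr<\infty$. If none remains, (UV) forces $\Pi=I$, and we take $\rho=0$, $\kappa=r^{-2}$ and $c_*=1/2$.

Otherwise let $\kappa$ be the smallest remaining profile, and let $\rho=(2C)^{-1}\sum_j\rho_j$, summed over the remaining indices. Suppose the assertion fails for a sequence $c_*\to0$. By compactness and Fatou's lemma, some unit vector $e$ has $\Pi e=0$ and $e\cdot\theta=0$ for $\rho$-a.e. $\theta$. Then $\int|e\cdot z|\,\nu(dz)<\infty$, contrary to (UV). ∎

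For $h\in\mathbb R^n$, define
$$w(t,x,h)=v(t,x+h)-v(t,x),\qquad \phi_h(t,x)=\int_0^1h\cdot v(t,x+rh)\,dr.$$
The increment $w$ is nearly the gradient of $\phi_h$:
$$w-\nabla\phi_h=\int_0^1\Omega(t,x+rh)\,h\,dr.\tag{3.5}$$

**Lemma 3.3.** *For each $\eta>0$ there is $C_1$, depending only on $\eta$ and the structural data, with the following property. Let $\omega$ be any function with $\omega(s)\ge s$, and suppose that on $[t_1,T]$*
$$|w(t,x,h)|\le2\omega(|h|),\qquad|\Omega|\le1.\tag{3.6}$$
*Then $|\Pi w(t,x,h)|\le\eta\,\omega(|h|)+C_1|h|$ for $t\in[t_1,T]$ and $|h|\le1$.*

*Proof.* Fix $(t_0,x_0,h)$ and put $s=|h|$. Let $\dot y_t=\beta(v(t,y_t))$ with $y_{t_0}=x_0$. From (3.2),
$$(\partial_t+\mathcal L+\dot y_t\cdot\nabla)\phi_h+E+F_h=0.$$
Here $F_h(x)=\int_0^1h\cdot F(x+rh)\,dr$ is $\Lambda s$-Lipschitz. With integrands evaluated at $x+rh$,
$$
\begin{aligned}
E&=\int_0^1h\cdot Dv\,(\beta(v)-\dot y_t)\,dr\\
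&=H(v(t,x+h))-H(v(t,x))-\dot y_t\cdot w-\int_0^1(\beta(v)-\dot y_t)\cdot\Omega h\,dr .
\end{aligned}
$$
By (3.3) and (3.6),
$$|E(t,x)|\le3\Gamma C_0(2+|x-y_t|)\,\omega(s),\qquad |\phi_h(t,x)-\phi_h(t,y_t)|\le C_0s(1+|x-y_t|).$$

Put $Z_t=y_t+z+L^m_t-L^m_{t_0}$. For $t_0+\tau\le T$, Itô's formula gives
$$\phi_h(t_0,x_0+z)=\mathbb E\Big[\phi_h(t_0+\tau,Z_{t_0+\tau})+\int_{t_0}^{t_0+\tau}(E+F_h)(t,Z_t)\,dt\Big].$$
Differentiate at $z=0$ along the range of $\Sigma$. Gaussian integration by parts bounds this derivative of $\mathbb E\psi(Z_t)$ by $C(t-t_0)^{-1/2}$ times the standard deviation of $\psi(Z_t)$.

Thus $E$ contributes at most $C\sqrt\tau\,\omega(s)$, and $F_h$ at most $\Lambda Ts$. The first term contributes at most $C\tau^{-1/2}s$, and at most $\Lambda s$ if $t_0+\tau=T$. Choose $\tau_0$ with $C\sqrt{\tau_0}=\eta$, take $\tau=\min(\tau_0,T-t_0)$, and use (3.5). ∎

### 3.3. The estimate

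**Theorem 3.4.** *There are structural $B,C$ and $\varepsilon_1>0$ such that, if $\mathsf a\le\varepsilon_1$, the solution of (3.2) satisfies $|Dv|\le B$ and $|\Omega|\le C\mathsf a$ for every $m$.*

*Proof.* **Step 1: the modulus.** Take $c_*,\rho,\kappa$ from Lemma 3.2, and put
$$\lambda(r)=\int_{r\wedge1}^1\kappa,\qquad\eta=\frac{c_*^3}{52},\qquad c=\frac{c_*^3\eta}{32\Gamma}.$$
The function $\lambda$ is continuous and nonincreasing, with $\lambda(0+)=\infty$ and $\int_0^1\lambda=\infty$. Take $C_1$ from Lemma 3.3. Choose first $r_1\in(0,\eta)$ and then $\delta\in(0,r_1)$ so that
$$\eta c\,\lambda(r_1/\eta)\ge C_0+C_1,\qquad c\int_0^{r_1}\lambda\big(\delta\vee(r/\eta)\big)\,dr\ge C_0 .$$
The second choice is where unbounded variation is used. Define
$$\omega(s)=C_0s+c\int_0^s\lambda\big(\delta\vee(r/\eta)\big)\,dr,\qquad B=\omega'(0),\qquad\varepsilon_1=\frac{e^{-4\Gamma BT}}{1+T}.$$
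The function $\omega$ is increasing, concave and $C^1$.

It suffices to show that $|w|\le\omega(|h|)$, since this gives $|Dv|\le B$ and then (3.4) applies. The inequality holds at $t=T$, and by (3.3) it holds whenever $|h|\ge r_1$.

The supremum of $|w|/\omega(|h|)$ over $x$ and $h\ne0$ is continuous in $t$, because $\partial_tDv$ is bounded. We may therefore assume $|w|\le2\omega(|h|)$ on $[t_1,T]$, and need only improve the factor $2$ to $1$ there. By (3.4), this assumption implies (3.6).

**Step 2: a maximum point.** Suppose the improvement fails. For small $\varsigma>0$, the function
$$|w(t,x,h)|-\omega(|h|)-\varsigma\sqrt{1+|x|^2}$$
has a positive maximum over $t\in[t_1,T]$ and $x,h\in\mathbb R^n$. It is attained at a point $(t_0,x_0,h)$ with $t_0<T$ and $0<s:=|h|<r_1$. Since $|w|\le2Bs$, the number $s$ stays away from zero as $\varsigma\to0$. Below, $O(\varsigma)$ may depend on $m$.

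Let $w_0=w(t_0,x_0,h)$ and $e=w_0/|w_0|$. The same point is a maximum when $|w|$ is replaced by $e\cdot w$. The equation for $w$ is
$$-\partial_tw=\mathcal L_xw+D_xw\,\beta(v(x))+D_hw\,\big[\beta(v(x+h))-\beta(v(x))\big]+F(x+h)-F(x).$$
At the maximum, $\partial_t(e\cdot w)\le0$, $\nabla_x(e\cdot w)=O(\varsigma)$ and $|\nabla_h(e\cdot w)|=\omega'(s)$. Also, the Gaussian part of $\mathcal L$ and each jump act nonpositively on the penalized function. Hence, for every finite compactly supported measure $\mu\le\nu$,
$$0\le\int\big(e\cdot w(t_0,x_0+z,h)-|w_0|\big)\,\mu(dz)+2\Gamma\omega(s)\omega'(s)+\Lambda s+O(\varsigma).\tag{3.7}$$
The measures used below have mass and support bounded independently of $\varsigma$.

Put $r_*=\delta\vee(s/\eta)$ and $\lambda_*=\lambda(r_*)$. Then $\omega'(s)=C_0+c\lambda_*$, and the choice of $r_1$ gives
$$\omega'(s)\le2c\lambda_*,\qquad C_0+C_1\le\eta c\lambda_*\le\eta\,\omega(s)/s.\tag{3.8}$$
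Since $|w_0|\ge\omega(s)$, Lemma 3.3 gives $|\Pi e|\le2\eta\le c_*$. Therefore $\rho(\Theta_e)\ge c_*$.

**Step 3: averaging along segments.** Choose $r_2\in(r_*,1)$ with $\lambda(r_2)=\eta\lambda_*$. For $r\ge r_2$ we have $\eta r\ge s$. Concavity and (3.8) then give
$$\frac{\omega(r)}r\le\frac{\omega(\eta r)}r+\omega'(\eta r)\le\eta\frac{\omega(s)}s+C_0+c\lambda(r)\le3\eta\frac{\omega(s)}s.\tag{3.9}$$

Let $U_{r,\theta}$ be the uniform probability on the segment from $r\theta/2$ to $r\theta$, and set
$$\mu=\int_{\Theta_e}\int_{r_2}^1U_{r,\theta}\,\kappa(r)\,dr\,\rho(d\theta).$$
As $\kappa$ is nonincreasing, $\int_{r'}^{2r'\wedge1}2\kappa(r)r^{-1}dr\le2\kappa(r')$. Hence $\mu\le2\rho\otimes\kappa\le\nu$. The mass of $\mu$ is at least $c_*\eta\lambda_*$.

Consider one of these segments. Its length satisfies $l\ge c_*r/2$, and its unit direction $\hat\theta$ satisfies $|e\cdot\hat\theta|\ge c_*$. Let $\bar w$ be the average of $w(t_0,x_0+\cdot,h)$ over it.

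The average of $\hat\theta\cdot\nabla\phi_h$ is the difference of the endpoint values of $\phi_h$, divided by $l$. By (3.6), its absolute value is at most $2s\,\omega(l)/l$. Moreover $\omega(l)/l\le(2/c_*)\,\omega(r)/r$. So (3.5), (3.8) and (3.9) give
$$|\hat\theta\cdot\bar w|\le s+\frac{12\eta}{c_*}\omega(s)\le\frac{13\eta}{c_*}\omega(s)=\frac{c_*^2}4\omega(s).$$
Maximality gives $|\bar w|\le|w_0|+O(\varsigma)$. Splitting $e$ along $\hat\theta$ and its orthogonal complement, we obtain
$$e\cdot\bar w-|w_0|\le|\hat\theta\cdot\bar w|+\sqrt{1-c_*^2}\,|\bar w|-|w_0|\le-\frac{c_*^2}4\omega(s)+O(\varsigma).$$

The integral in (3.7) is therefore at most $-8\Gamma c\lambda_*\omega(s)+O(\varsigma)$. Using (3.8) and $\Gamma c\lambda_*\ge1$, we conclude that
$$0\le(-4\Gamma c\lambda_*+\eta)\,\omega(s)+O(\varsigma)\le-3\omega(s)+O(\varsigma).$$
This is impossible for small $\varsigma$. ∎

The proof uses (H.1) and (UV) only through Lemma 3.2. Consequently, the results of Sections 3–5 survive the addition of any independent centered square-integrable Lévy process to the noise.

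## 4. From the α-Potential Function to an Exact NE

Assume $\mathsf a\le\varepsilon_1$, and write $v^m$ for the solution of (3.2). Along the paths of Lemma 3.1,
$$v^m(t,x)=\mathbb E\Big[v^m(t',X_{t'})+\int_t^{t'}F^m(X_s)\,ds\Big].$$
With $t'=T$, the bound $|Dv^m|\le B$ and Gronwall's lemma bound $v^m(t,0)$ uniformly in $m$. With general $t'$, they give a locally uniform Hölder bound in time. So a subsequence converges locally uniformly to a function $v$ that is $B$-Lipschitz in $x$.

Let $X^*$ be the strong solution of $dX=b\,\hat a(v(t,X))\,dt+dL$ with $X_0=\xi$, and put
$$u^*_t=\hat a(v(t,X^*_t)).$$

**Theorem 4.1.** *Assume (H.1), (H.2) and (UV). There are structural $\varepsilon_0>0$ and $C$ such that, if $\mathsf a\le\varepsilon_0$, then $u^*$ is the unique NE, and every $\varepsilon$-NE $u$ satisfies $\|u-u^*\|^2\le C\varepsilon$.*

To prove this, define
$$P^u_t=\mathbb E\Big[G(X^u_T)+\int_t^TF(X^u_s)\,ds\,\Big|\,\mathcal F_t\Big],\qquad\mathcal D(u)=\nabla\ell(u)+b^\top P^u .$$
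Block $i$ of $\mathcal D(u)$ is the $\mathcal H^2$-gradient of $J_i$ in $u_i$. The map $\mathcal D$ is Lipschitz with constant $\Lambda_1=\Lambda+\Lambda^3T(1+T)$.

The α-potential function of [6] with base point $z\in\mathcal A$ is
$$\Phi_z(u)=\int_0^1\langle\mathcal D(z+r(u-z)),u-z\rangle\,dr.$$
With $Y=X^u-X^z$, it equals
$$\mathbb E\int_0^T\big(\ell(u)-\ell(z)\big)dt+\int_0^1\mathbb E\Big[\int_0^TY\cdot F(X^z+rY)\,dt+Y_T\cdot G(X_T^z+rY_T)\Big]dr.\tag{4.1}$$
The base point in [7] is $0$. We use $z=u^*$, because the function makes no error on unilateral deviations from its base point:
$$\Phi_z(u_i,z_{-i})=J_i(u_i,z_{-i})-J_i(z).\tag{4.2}$$

Define the residual $R(u)_t=u_t-\hat a(v(t,X^u_t))$. We have
$$|u_t-u_t^*-R(u)_t|\le\Lambda^3B\int_0^t|u-u^*|\,ds,$$
so Gronwall's lemma gives
$$C^{-1}\|u-u^*\|\le\|R(u)\|\le C\|u-u^*\|.\tag{4.3}$$

**Lemma 4.2.** *For structural $c,\varepsilon_0>0$, the condition $\mathsf a\le\varepsilon_0$ implies $\Phi_{u^*}(u)\ge c\|u-u^*\|^2$ for all $u\in\mathcal A$.*

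*Proof.* Put
$$u^r=u^*+r(u-u^*),\qquad Y=X^u-X^*,\qquad Z^r=X^*+rY+\widetilde W/m,\qquad p^r_t=v^m(t,Z^r_t).$$
By (3.2), the drift of $p^r$ is
$$-F^m(Z^r)+Dv^m(t,Z^r)\big(bu^r-\beta^m(p^r)\big).\tag{4.4}$$
Apply the product rule to $Y\cdot p^r$, and use $\partial_rp^r=Dv^m\,Y$. This gives
$$
\begin{aligned}
&\mathbb E\Big[\int_0^TY\cdot F^m(Z^r)\,dt+Y_T\cdot G^m(Z^r_T)\Big]\\
&\qquad=\mathbb E\int_0^T\Big(\partial_r\big[p^r\cdot bu^r-H^m(p^r)\big]-\big(bu^r-\beta^m(p^r)\big)\cdot\Omega^m(t,Z^r)Y\Big)dt .
\end{aligned}
$$
Integrate over $r\in[0,1]$, use $|\Omega^m|\le C\mathsf a$, and let $m\to\infty$. All terms grow at most quadratically, so dominated convergence applies.

Now add the control costs in (4.1). The endpoint $r=0$ contributes zero, by the definition of $u^*$. The endpoint $r=1$ is bounded below by (3.1). Thus
$$\Phi_{u^*}(u)\ge\frac{\|R(u)\|^2}{2\Lambda}-C\mathsf a\,\|u-u^*\|\int_0^1\|R(u^r)\|\,dr.$$
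The claim follows from (4.3). ∎

For $0<\tau\le1/\Lambda_1$, define the projected gradient step $\mathcal Tu=\operatorname{proj}_A(u-\tau\mathcal D(u))$, with the projection taken pointwise.

**Lemma 4.3.** *For all $u\in\mathcal A$, we have $\|u-u^*\|\le C\tau^{-1}\|u-\mathcal Tu\|$, with $C$ structural.*

*Proof.* Take $r=1$ in (4.4), condition on $\mathcal F_t$, and let $m\to\infty$. This gives
$$|P^u_t-v(t,X^u_t)|\le B\Lambda\,\mathbb E\Big[\int_t^T|R(u)_s|\,ds\,\Big|\,\mathcal F_t\Big].$$
Since $\hat a$ is Lipschitz, Gronwall's lemma yields $\|R(u)\|\le C\|u-\hat a(P^u)\|$.

For fixed $p$, the map $a\mapsto\operatorname{proj}_A(a-\tau\nabla\ell(a)-\tau b^\top p)$ contracts by the factor $1-\tau/\Lambda$ and fixes $\hat a(p)$. Hence $|u-\hat a(P^u)|\le\Lambda\tau^{-1}|u-\mathcal Tu|$. Now use (4.3). ∎

*Proof of Theorem 4.1.* Lemma 4.2 and (4.2) show that $u^*$ is an NE.

Let $u$ be an $\varepsilon$-NE, and take $\tau=1/\Lambda_1$. The projection inequality gives
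$$\langle\mathcal D_i(u),(\mathcal Tu)_i-u_i\rangle\le-\tau^{-1}\|(\mathcal Tu)_i-u_i\|^2.\tag{4.5}$$
As $\mathcal D$ is $\Lambda_1$-Lipschitz, player $i$ gains at least $\|(\mathcal Tu)_i-u_i\|^2/(2\tau)$ by deviating to $(\mathcal Tu)_i$. Therefore $\|\mathcal Tu-u\|^2\le2\tau N\varepsilon$. Lemma 4.3 gives the stated bound, and the case $\varepsilon=0$ gives uniqueness. ∎

## 5. Gradient Algorithm for the Exact NE

In the iteration $u^{j+1}=\mathcal Tu^j$, each player takes a projected gradient step on her own cost. The iteration acts on control processes and uses exact gradients. We do not analyze sampling or policy parameterization.

**Theorem 5.1.** *Assume (H.1), (H.2) and (UV). There are structural $\varepsilon_0,c,C>0$ such that, for $\mathsf a\le\varepsilon_0$, $0<\tau\le1/\Lambda_1$ and any $u^0\in\mathcal A$,*
$$\|u^j-u^*\|^2\le C\,\Phi_{u^*}(u^0)\,(1+c\tau)^{-j}.$$

*Proof.* We follow the error-bound scheme of Luo and Tseng [13]. Write $u^+=\mathcal Tu$.

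The circulation of a $C^1$ field $\psi$ around a triangle with edge vectors $y,y'$ is at most $\frac12\|D\psi-D\psi^\top\|_\infty|y||y'|$ in absolute value. Applying this pointwise in (4.1) gives
$$\Phi_{u^*}(u^+)\le\Phi_{u^*}(u)+\Phi_u(u^+)+C\mathsf a\,\|u-u^*\|\,\|u^+-u\|.$$
By (4.5), $\Phi_u(u^+)\le-\|u^+-u\|^2/(2\tau)$. After decreasing $\varepsilon_0$, Lemma 4.3 therefore gives
$$\Phi_{u^*}(u^+)\le\Phi_{u^*}(u)-\frac{\|u^+-u\|^2}{4\tau}.$$

The projection inequality also gives $\langle\mathcal D(u),u^+-u^*\rangle\le\tau^{-1}\langle u-u^+,u^+-u^*\rangle$. Using Lemma 4.3 again,
$$\Phi_{u^*}(u^+)\le\langle\mathcal D(u),u^+-u^*\rangle+\Lambda_1\big(\|u-u^*\|+\|u^+-u^*\|\big)\|u^+-u^*\|\le\frac C{\tau^2}\|u^+-u\|^2.$$
Together, the last two displays give $(1+c\tau)\Phi_{u^*}(u^+)\le\Phi_{u^*}(u)$. Iterate and apply Lemma 4.2. ∎

## 6. Noise of Bounded Variation

In this section (H.1) is not assumed, and initial states are deterministic.

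### 6.1. A control problem with two minimizers

Suppose $Z=e\cdot L$ has bounded variation. Then $\mathbb E|Z_t|\le\gamma t$ for some $\gamma\ge1$. For a large number $S$, put $g_S(x)=-\sqrt{1+S^2x^2}$. Given $x^*\in\mathbb R$ and a scalar control $u\in\mathcal H^2$, define
$$x^u_t=x^*+\int_0^tu_s\,ds+Z_t,\qquad j(u)=\tfrac12\|u\|^2+\mathbb Eg_S(x^u_T).$$
Write $\mathsf e(u)=j(u)-\inf j$ for the excess cost, and $m^u_t=\mathbb E[x^u_T\mid\mathcal F_t]$.

**Lemma 6.1.** *For all large $S$ there is $x^*$ such that the following hold, with $C$ independent of $S$.*

- *(a) If $\mathsf s\in\{\pm1\}$ is the sign of $x^u_T$, then*
$$\mathbb E\int_0^T|u_t-S\mathsf s|^2dt+\sup_{t\le T}\mathbb E|x^u_t-St\,\mathsf s|^2\le C(S+\mathsf e(u)).$$
- *(b) There are minimizers $u^\pm$ of $j$ with $\sup_{t\le T}\mathbb E|x_t^{u^\pm}\mp St|^2\le CS$.*
- *(c) If $\mathsf e(u)\le1$, then $\|m^u\|\ge ST^{3/2}/2$.*

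*Proof.* Let $V(s,x)$ be the value for horizon $s\ge0$ and initial point $x$. It is concave and $S$-Lipschitz in $x$. Completing the square gives the first inequality below, and the constant controls $\pm S$ give the second:
$$-1-\gamma Ss\le V(s,x)+S|x|+S^2s/2\le0.\tag{6.1}$$
Since the noise has independent increments, the dynamic programming principle holds:
$$V(s+t,x)=\inf_u\mathbb E\Big[\tfrac12\int_0^tu^2+V\Big(s,x+\int_0^tu+Z_t\Big)\Big].\tag{6.2}$$
In particular, $V$ is Lipschitz in $s$.

**A corner at horizon $T$.** Let $x_s$ maximize $V(s,\cdot)$, with maximum $\bar V(s)$. Let $p_s$ and $-q_s$ be the left and right slopes at $x_s$, so $p_s,q_s\in[0,S]$. By (6.2),
$$V(s+t,x)\ge\min_{|a|\le S}\{ta^2/2+V(s,x+ta)\}-\gamma St.$$
Take $x=x_s+t(p_s-q_s)/2$, and use $V(s,x_s+y)=\bar V(s)+\min(p_sy,-q_sy)+o(|y|)$. We obtain
$$\liminf_{t\downarrow0}\frac{\bar V(s+t)-\bar V(s)}t\ge-\frac{p_sq_s}2-\gamma S.\tag{6.3}$$

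If $p_sq_s\le S^2-4\gamma S$ for all $s<T$, then $\bar V(T)\ge-1-S^2T/2+\gamma ST$. For large $S$ this contradicts (6.1). So for some $s_0<T$, both $p_{s_0}$ and $q_{s_0}$ are at least $S'=S-4\gamma$.

Moving away from $x_{s_0}$ at speed $S'$ and using Jensen's inequality gives
$$V(s_0+t,\cdot)\le V(s_0,\cdot)-tS'^2/2.$$
By (6.2), the same inequality holds with $T$ in place of $s_0$. Then (6.3) gives $p_Tq_T\ge S^2-10\gamma S$, so $p_T,q_T\ge S-10\gamma$. Set $x^*=x_T$. By (6.1), $|x^*|\le\gamma T+1/S$.

**Proof of (a).** Since $g_S(x^u_T)\ge-1-S\mathsf s\,x^u_T$, completing the square and using (6.1) gives
$$\tfrac12\mathbb E\int_0^T|u-S\mathsf s|^2dt\le\mathsf e(u)+\gamma ST+1.$$
The bound on the state follows by integration.

**Proof of (b).** We use a lattice argument in the style of Topkis [18]. The difference of two state paths is absolutely continuous. Their pointwise maximum and minimum are therefore state paths, obtained by exchanging the two controls when the order changes. Denoting the new controls by $u^\vee,u^\wedge$, we have
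$$\mathsf e(u^\vee)+\mathsf e(u^\wedge)=\mathsf e(u)+\mathsf e(u').\tag{6.4}$$

Let $r_l=2^{-l}$, and let $u^l$ be $r_l^2$-optimal from the initial point $x^*+r_l$. Then $\sum_l\mathsf e(u^l)<\infty$. By concavity,
$$\mathbb Eg_S'(x_T^{u^l}+r_l)\le\frac{V(T,x^*+r_l)+r_l^2-V(T,x^*)}{r_l}\le-q_T+r_l.$$

By (6.4), any finite maximum of the paths with $l\ge l_0$ has excess at most $\sum_{l\ge l_0}\mathsf e(u^l)$. Along a monotone sequence of paths with bounded excess, (a) shows that the states converge in $L^2$ and the controls converge weakly. The functional $j$ is lower semicontinuous along such a sequence. Taking an increasing and then a decreasing limit produces a minimizer $u^+$ with $x^{u^+}_T=\limsup_lx_T^{u^l}$.

As $g_S'$ is bounded, continuous and decreasing, Fatou's lemma gives $\mathbb Eg_S'(x_T^{u^+})\le-S+10\gamma$. Since $g_S'(x)\ge-S\mathbf 1_{x>0}$, we get $\mathbb P(x_T^{u^+}>0)\ge1-10\gamma/S$. Together with (a), this proves the bound for $u^+$. The construction of $u^-$ is symmetric.

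**Proof of (c).** By (a),
$$\langle m^u,u\rangle=\mathbb E\Big[x^u_T\int_0^Tu\,dt\Big]=S^2T^2+O(S^{3/2}),\qquad\|u\|=S\sqrt T+O(S^{1/2}).$$
Apply the Cauchy–Schwarz inequality. ∎

**Lemma 6.2.** *Suppose $L_1,\dots,L_N$ are independent, $Z=e\cdot L_1$ and $Z'=e\cdot L_2$, where $e\in\mathbb R^d$. For fixed $S$, we have $\mathbb E[x^u_TZ'_T]\to0$ as $\mathsf e(u)\to0$.*

*Proof.* Fix $\delta\in(0,T)$. Write $u$ as a predictable functional of $L$. Let $u'$ be the same functional, with the increments of $L_2$ after time $\delta$ replaced by independent copies. Conditioning on the copies shows that this enlargement of the filtration does not change $\inf j$. Also $\mathsf e(u')=\mathsf e(u)$.

For any control $\tilde u$, add a constant on $[0,\delta]$ and use the concavity of $g_S$. Optimizing the constant gives
$$\Big|\mathbb E\int_0^\delta\tilde u\,dt+\delta\,\mathbb Eg_S'(x_T^{\tilde u})\Big|\le\sqrt{2\delta\,\mathsf e(\tilde u)}.$$
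Apply this to $u^\vee$ and $u^\wedge$, which agree on $[0,\delta]$, and subtract. By (6.4),
$$\delta\,\mathbb E\big|g_S'(x_T^u)-g_S'(x_T^{u'})\big|\le4\sqrt{\delta\,\mathsf e(u)}.$$

The function $g_S'$ is strictly decreasing, and the terminal states are bounded in $L^2$. So $x_T^u-x_T^{u'}\to0$ in probability, and hence weakly in $L^2$. Since $x_T^{u'}$ is independent of $Z'_T-Z'_\delta$, we get $\limsup|\mathbb E[x_T^uZ_T']|\le C_S\sqrt\delta$. Let $\delta\to0$. ∎

### 6.2. Failure of uniqueness and existence

**Theorem 6.3.** *Let $L$ be any centered square-integrable Lévy process that violates (UV). Then some game satisfying (H.2) with $\mathsf a=0$ has at least two NEs. If $L_1,\dots,L_N$ are independent, there are also games with no NE that satisfy (H.2) with one fixed $\Lambda$ and have arbitrarily small $\mathsf a$.*

*Proof.* Throughout, $\ell_i(a)=|a|^2/2$, $f_i=0$, and actions are unconstrained.

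**Two equilibria.** Let $e\in\mathbb R^n$ be a unit vector such that $e\cdot L$ has bounded variation. Take $b_i=I$, $\xi=x^*e$, and $g_i(x)=g_S(e\cdot x)$ for all $i$. The game has the potential
$$\tfrac12\|u\|^2+\mathbb Eg_S(e\cdot X_T^u)\ge j(e\cdot u).$$
By Lemma 6.1(b), $eu^+$ and $eu^-$ are distinct minimizers. Both are NEs.

**No equilibrium.** For independent noises, Gaussian variances and Lévy measures add. After relabelling, $Z=e\cdot L_1$ therefore has bounded variation for some unit vector $e\in\mathbb R^d$.

Take scalar controls, $b_i=e$, $\xi_1=x^*e$, and all other initial states zero. Write $y_i=e\cdot x_i$. For $0<\varepsilon'\le\varepsilon$, set
$$g_1=g_S(y_1)+\varepsilon'y_1y_2,\qquad g_2=-\varepsilon y_1y_2,\qquad g_i=0\quad(i\ge3).\tag{6.5}$$
For small $\varepsilon$, (H.2) holds with $\Lambda=S^2+2$, and $\mathsf a\le2\varepsilon$.

Fix a large $S$ and any such $\varepsilon$. Suppose that an NE exists for a sequence $\varepsilon'\to0$. Player 2's best response is $u_2=\varepsilon m$, where $m=m^{u_1}$. Let $\bar x$ and $\bar m$ be the averages of $x_T^{u^\pm}$ and of $m^{u^\pm}$. Averaging player 1's equilibrium inequalities against $u^+$ and $u^-$ gives
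$$\mathsf e(u_1)+\varepsilon'\Big(\mathbb E\big[(x_T^{u_1}-\bar x)Z'_T\big]+\varepsilon\langle m-\bar m,m\rangle\Big)\le0.\tag{6.6}$$

Here $\langle m-\bar m,m\rangle\ge\frac12(\|m\|^2-\|\bar m\|^2)$. By Lemma 6.1(a), it follows that $\mathsf e(u_1)\le C_S\,\varepsilon'(1+\sqrt{\mathsf e(u_1)})$. Hence $\mathsf e(u_1)\to0$.

Lemma 6.2, applied to $u_1$ and to $u^\pm$, shows that the expectation in (6.6) tends to zero. Therefore $\limsup\|m\|\le\|\bar m\|$. But Lemma 6.1 gives $\|\bar m\|\le C\sqrt S$ and $\|m\|\ge ST^{3/2}/2$. This is a contradiction once $S$ is large, independently of $\varepsilon$. ∎

### 6.3. The role of (H.1)

Unbounded variation alone does not give statement (iii) of Theorem 2.1.

**Proposition 6.4.** *Let $N=2$, $d=1$ and $a_l=2^{-3^l}$. Let $L_1,L_2$ be independent pure-jump processes with Lévy measure $\sum_la_l^{-1}(\delta_{a_l}+\delta_{-a_l})$. Then (UV) holds and (iii) fails.*

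*Proof.* Condition (UV) holds because $\sum_la_l\cdot a_l^{-1}=\infty$.

First consider (6.5) with no noise in the states, but with an arbitrary filtration. Take $x^*=0$, action sets $[-S,S]$ and $\varepsilon'=\varepsilon\le\min(1,1/T)$. Two opposite constant controls minimize $j$, and the proofs of Lemma 6.1(a) and (c) still apply. A $\delta$-NE satisfies
$$\|u_2-\varepsilon m\|^2\le2\delta,\qquad\mathsf e(u_1)+\varepsilon\langle m,u_2\rangle\le\delta.$$
Hence $\mathsf e(u_1)+\varepsilon^2\|m\|^2/2\le2\delta$. By (c), this is impossible for some $\delta=\delta(\varepsilon)>0$.

Replace $g_S$ and the factors $y_1,y_2$ in (6.5) by smooth functions of a common period $P$ that agree with them on $[-ST,ST]$. Call the resulting costs $\hat g_i$. With $h_l=a_l/P$, consider the game driven by $L$ with terminal costs $h_l^2\hat g_i(x/h_l)$ and action sets $[-Sh_l,Sh_l]$. It satisfies (H.2) with $\Lambda$ independent of $l$ and $\varepsilon$, and it has $\mathsf a\le C\varepsilon$.

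Jumps of size at least $a_l$ are multiples of the period, so they do not affect the costs. The remaining noise has variance $O(a_l^3)=o(h_l^2)$. After dividing controls by $h_l$ and costs by $h_l^2$, the costs therefore converge uniformly to those of the noiseless game. For large $l$, an NE would be a $\delta$-NE of that game, which is impossible. ∎

We do not settle whether (i) implies (ii) without (H.1).

## 7. Application to Crowd Motion Games

We return to (1.1). The bound on α in [7, Theorem 6.1] is proportional to
$$\zeta=\frac1{N-1}\max_i\sum_{j\ne i}|q_{ij}-q_{ji}|.$$

**Corollary 7.1.** *Assume (H.1), (UV) and part 1 of (H.2). Let $K$ and $g_i$ be $C^2$ with bounded second derivatives. Suppose each $g_i$ is convex, and $K$ is even and either Lipschitz or convex. Fix these data and $\bar q>0$. Then there is $\zeta_0>0$ such that the conclusions of Theorems 4.1 and 5.1 hold for all weights $q_{ij}\in[0,\bar q]$ with $\zeta\le\zeta_0$.*

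*Proof.* The field $G$ is the gradient of a convex function. For $i\ne j$, the $(i,j)$ block of $DF-DF^\top$ is
$$\frac{q_{ji}-q_{ij}}{N-1}\nabla^2K(x_i-x_j),$$
and the diagonal blocks vanish. Hence $\mathsf a\le\|\nabla^2K\|_\infty\zeta$.

If $K$ is Lipschitz, then $F$ is bounded. If $K$ is convex, symmetrizing the weights writes $F$ as a monotone field plus a $\|\nabla^2K\|_\infty\zeta$-Lipschitz field. In both cases (H.2) holds with a fixed $\Lambda$ for small $\zeta$. ∎

This covers the Gaussian, smoothed indicator and quadratic kernels of [7], at any strength and horizon. In the aversion experiment of [7], player 1 has only compound Poisson noise, so (UV) fails. Adding any independent nondegenerate Brownian noise to her state puts that game under Corollary 7.1.

When all the noise is compound Poisson, the guarantee that a minimizer of an α-potential is an α-NE is optimal, including its constant.

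**Theorem 7.2.** *Let $N=3$ and $d=1$, and let $L$ be a square-integrable compensated compound Poisson process. Fix $T>0$ and $\eta\in(0,1)$. Consider (1.1) with*
$$b_i=1,\quad A_i=\mathbb R,\quad\ell_i(a)=a^2/2,\quad g_i=g_S,\quad K(z)=\exp(-z^2/S^{3/2}),$$
*with $q_{12}=q_{23}=q_{31}=q$ and all other weights zero. There are $S$ and initial positions such that, for every $q\in(0,1]$, the game is an α-potential game with $\alpha=qT/2$ and has no $(1-\eta)\alpha$-NE.*

*Proof.* Start player $i$ at the point given by Lemma 6.1 for $Z=L_i$. Let $j_i$ be her cost without interaction, and $\mathsf e_i$ its excess. Since $0\le J_i-j_i\le\alpha$, the function $\sum_ij_i$ reproduces every unilateral change of cost up to α. It is thus an α-potential.

Suppose $u$ is a $(1-\eta)\alpha$-NE. Comparison with a minimizer of $j_i$ gives $\mathsf e_i(u_i)\le2\alpha\le T$. By Lemma 6.1(a), there are random signs $\mathsf s_i$ such that
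$$X_{i,t}=St\,\mathsf s_i+O(\sqrt S)\quad\text{in }L^2.$$
All estimates here and below are uniform in $q$ and $u$.

Put $\delta=S^{-1/4}$. The event that no jump occurs by time $\delta$ is an atom of $\mathcal F_\delta$, of probability $1-O(\delta)$. On this event $X_{i,\delta}$ is constant, with some sign $\bar s_i\in\{\pm1\}$. Chebyshev's inequality then gives $\mathbb P(\mathsf s_i\ne\bar s_i)=O(S^{-1/4})$.

Among three signs, two cyclically consecutive ones agree, say $\bar s_i=\bar s_{i+1}$. For each $t>0$, the distance between these two players is $o(S^{3/4})$ in probability. So player $i$'s interaction cost is $\alpha(1-o(1))$.

By Lemma 6.1(b), she can deviate to a minimizer of $j_i$ that travels in the opposite direction. The distance then exceeds $St$ with probability tending to one, and her interaction cost becomes $\alpha\cdot o(1)$. She gains at least $\alpha(1-o(1))$, which exceeds $(1-\eta)\alpha$ for large $S$. ∎

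## References

1. N. Alibaud, J. Droniou and J. Vovelle. Occurrence and non-appearance of shocks in fractal Burgers equations. *J. Hyperbolic Differ. Equ.* 4, 2007.
2. J.-B. Baillon and G. Haddad. Quelques propriétés des opérateurs angle-bornés et $n$-cycliquement monotones. *Israel J. Math.* 26, 1977.
3. P. Constantin and V. Vicol. Nonlinear maximum principles for dissipative linear nonlocal operators and applications. *Geom. Funct. Anal.* 22, 2012.
4. M. Dabkowski, A. Kiselev, L. Silvestre and V. Vicol. Global well-posedness of slightly supercritical active scalar equations. *Anal. PDE* 7, 2014.
5. F. Delarue. On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case. *Stochastic Process. Appl.* 99, 2002.
6. X. Guo, X. Li and Y. Zhang. An α-potential game framework for $N$-player dynamic games. *SIAM J. Control Optim.* 63, 2025.
7. X. Guo, X. Li and Y. Zhang. Distributed games with jumps: an α-potential game approach. arXiv:2508.01929.
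8. A. Hu, Z. Wang, Y. Zhang and X. Di. Decentralized decision-making among heterogeneous autonomous vehicles: an α-potential game framework. arXiv:2609.38731.
9. E. R. Jakobsen and A. Rutkowski. Towards a Schauder theory for fractional viscous Hamilton–Jacobi equations. arXiv:2403.03884. See also [10].
10. E. R. Jakobsen, R. Ø. Lien and A. Rutkowski. A Schauder regularity theory for nonlocal and mixed local-nonlocal viscous Hamilton–Jacobi equations. arXiv:2512.07999.
11. A. Kiselev, F. Nazarov and R. Shterenberg. Blow up and regularity for fractal Burgers equation. *Dyn. Partial Differ. Equ.* 5, 2008.
12. A. Kiselev, F. Nazarov and A. Volberg. Global well-posedness for the critical 2D dissipative quasi-geostrophic equation. *Invent. Math.* 167, 2007.
13. Z.-Q. Luo and P. Tseng. Error bounds and convergence analysis of feasible descent methods: a general approach. *Ann. Oper. Res.* 46, 1993.
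14. J. Ma, P. Protter and J. Yong. Solving forward-backward stochastic differential equations explicitly: a four step scheme. *Probab. Theory Related Fields* 98, 1994.
15. P. Plank and Y. Zhang. Learning distributed equilibria in linear-quadratic stochastic differential games: an α-potential approach. arXiv:2602.16555.
16. K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.
17. L. Silvestre. On the differentiability of the solution to the Hamilton–Jacobi equation with critical fractional diffusion. *Adv. Math.* 226, 2011.
18. D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.* 26, 1978.
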